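# Distributed estimation of the number of nodes by average consensus: how the tails of the data govern the error

Claude

*Autonomous unpublished manuscript*

**Abstract**—Anonymous sensors can estimate their number $S$ by drawing $M$ random values each and running consensus on them. Varagnolo, Pillonetto and Schenato showed that the best unbiased estimator of $1/S$ has relative mean square error $1/M$ under max consensus, and $2/M$ under average consensus with Gaussian data. They conjectured that, for averaging in large networks, no density improves on the Gaussian. We show that the answer depends on the tails. We use bounded densities that depend on neither $S$ nor $M$, and measure the error by its limit superior as $S\to\infty$. With finite variance the optimum is exactly $2/(M+2)$, and the Gaussian attains it. With tails $O(x^{-a})$, $1<a<2$, an explicit density attains $O(M^{-2/a})$ uniformly in $S$, and this exponent is optimal. With $0<a<1$ and exact averages the optimum is $e^{-\Theta(M)}$. With unrestricted tails, a single average gives an error that vanishes as $S$ grows. The case $a=1$ remains open.

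**Index Terms**—anonymous networks, size estimation, average consensus, heavy tails, minimax lower bounds

## I. INTRODUCTION

Many distributed algorithms need to know how many agents take part in them. If a leader is available, averaging its indicator gives the inverse of this number [3], [4]. Without a leader or identifiers, one can use the paradigm of Varagnolo, Pillonetto and Schenato [1]. Every sensor draws $M$ values from a common density, the network aggregates them coordinate by coordinate, and the size $S$ is inferred from the $M$ results.

The main results of [1] identify the best unbiased estimators of $1/S$ in two cases. For the maximum, the relative Mean Square Error (MSE) is $1/M$ for every continuous, strictly increasing distribution function. For the average of Gaussian data it is $2/M$. The choice of density for the average is left open, with the conjecture [1, Eq. (39)] that the Gaussian is optimal for large $S$.

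The order $1/M$ recurs in related work. It is the rate of estimators based on order statistics [5], [6] and on sums of stable variables [7]. Quantized max-type schemes are studied in [8], and the tradeoff between their entropy and their variance in [9]. The closest work to ours is the journal paper [2]. For continuous data it again reports $1/M$ for the maximum and about $2/M$ for the average. It also obtains an error exponentially small in $M$ by averaging Bernoulli variables. That scheme uses discrete data and must recover exact fractions, so the precision it needs grows with $S$.

Here we determine the best rate of average consensus in terms of the tail exponent $a$ of the density, for every $a\in(0,2)$ other than $1$, and for finite variance. The Gaussian is optimal under finite variance and in none of the larger classes. In particular, averaging data with finite mean can beat max consensus by a power of $M$, at a relative precision independent of $S$. To our knowledge, no earlier scheme in this paradigm has error $o(1/M)$ uniformly in $S$ either with a density or at such a precision. Our lower bounds apply to all estimators, biased or not.

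Sec. II gives the model, two examples and the main theorem. Secs. III, IV and V treat increasingly heavy tails, and Sec. VI concludes. Proofs are in the Appendix.

## II. ESTIMATING THE NUMBER OF SENSORS FROM AVERAGES

### A. Problem formulation

Sensor $i\in\{1,\dots,S\}$ draws $y_{i,1},\dots,y_{i,M}$. All values are independent, with a law $p$ that depends on neither $S$ nor $M$. Consensus delivers

$$f_m=\frac1S\sum_{i=1}^S y_{i,m},\qquad m=1,\dots,M. \tag{1}$$

An estimator of $1/S$ is a measurable map $\Psi:\mathbb R^M\to[0,\infty)$.

To model finite precision, call a random vector $\tilde{\mathbf f}$ an *$\eta$-perturbation* of $\mathbf f=(f_1,\dots,f_M)$ if $|\tilde f_m-f_m|\le\eta|f_m|$ for all $m$. It may depend on $S$, on the data and on further randomness. Rounding the averages to a fixed number of significant digits is an example. Define

$$J^\eta_S(p,\Psi)=\sup_{\tilde{\mathbf f}}\mathbb E\big[(S\Psi(\tilde{\mathbf f})-1)^2\big],\qquad R^\eta(p,M)=\inf_\Psi\,\limsup_{S\to\infty}J^\eta_S(p,\Psi). \tag{2}$$

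We omit the superscript when $\eta=0$. Then $J_S$ is $S^2$ times the index of [1]. The estimator must be fixed before $S$ grows, since otherwise the constant $1/S$ would have no error.

We say that $p$ *has tail exponent* $a>0$ if

$$\mathbb P(|y|>x)=O(x^{-a})\qquad\text{as }x\to\infty. \tag{3}$$

This is only an upper bound on the tail. Let $\mathcal P_a$ be the class of bounded densities satisfying (3), and put $\gamma=2/a-1$. The letters $c,C$ denote positive constants that do not depend on $S$, $M$ or $\eta$, and may change from line to line.

### B. Motivating example 1: Gaussian + average, and the maximum

For standard Gaussian data, $S\sum_m f_m^2$ has law $\chi^2(M)$. The unbiased estimator $\sum_m f_m^2/M$ of [1] has $J_S=2/M$. Dividing by $M+2$ instead gives $2/(M+2)$.

If the $f_m$ are maxima of data with continuous distribution function $P$, the variables $-\log P(f_m)$ are exponential with rate $S$. Their sum divided by $M+1$ has relative MSE $1/(M+1)$. The proof of Prop. 2 shows that no estimator based on the maxima does better as $S\to\infty$.

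### C. Motivating example 2: Bernoulli + average

For Bernoulli data each $f_m$ is a fraction with denominator $S$. The estimate of $S$ in [2] is the least common multiple of the reduced denominators. It fails with probability exponentially small in $M$. For fixed $M$ this probability does not vanish: with fair coins and even $S$, all $M$ sums are even with probability $2^{-M}$.

### D. Discussion and main result

The first example reads $S$ from the spread of the results. The second reads it from their arithmetic structure, which becomes finer as $S$ grows. Heavy tails can keep such structure visible at every size, because a few large values, placed on a known sparse set, then dominate the sum. Our main result measures this gain.

**Theorem 1.** *For average consensus with exact averages, the following hold.*

*(a) Every density with finite variance has $R(p,M)\ge 2/(M+2)$ for all $M$, with equality for the Gaussian.*

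*(b) Let $1<a<2$. Some $p\in\mathcal P_a$ admits, for every $M$, an estimator with $\sup_S J_S\le CM^{-2/a}$. Conversely, for every $p\in\mathcal P_a$ and $\delta>0$, we have $R(p,M)\ge M^{-2/a-\delta}$ for all large $M$.*

*(c) Let $0<a<1$. Some $p\in\mathcal P_a$ has $R(p,M)\le Ce^{-cM}$ for all $M$. Conversely, every $p\in\mathcal P_a$ has $R(p,M)\ge e^{-CM}$ for all $M$.*

*(d) For every $\varepsilon>0$ there are a bounded density, with no finite moment of positive order, and an estimator with $M=1$, such that $J_S\le\varepsilon/S$ for all $S$.*

The theorem follows from Props. 2–7, several of which also cover perturbed averages.

## III. SPECIAL CASE: FINITE VARIANCE

**Proposition 2.** *Let $p$ be a nondegenerate law with finite variance. If $p$ has a density, or if $\eta>0$, then $R^\eta(p,M)\ge 2/(M+2)$.*

With Sec. II-B, this proves the conjecture of [1] for finite variance, in the formulation (2). It also applies to Bernoulli data. At any fixed relative precision, however fine, their worst-case error in large networks is at least $2/(M+2)$.

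## IV. SPECIAL CASE: $1<a<2$

Let $U,U'$ be independent and uniform on $(0,1)$, and let $Z=U^{-1/a}$. Using an independent fair coin, set

$$y^\circ=\begin{cases}Z&\text{with probability }1/2,\\ -2^{\lfloor\log_2Z\rfloor}+U'&\text{with probability }1/2,\end{cases}\qquad y=y^\circ-\mathbb E y^\circ. \tag{4}$$

The density of $y$ is in $\mathcal P_a$. Its right tail is Pareto and yields a coarse estimate of $1/S$. Its left tail is of St. Petersburg type [10]. A very negative average is typically close to $-2^j/S$ for an integer $j$, and so gives $1/S$ accurately up to a power of two.

Let $f_{(1)}\le\dots\le f_{(M)}$ be the ordered averages, $\ell=\lceil\sqrt M\rceil$ and $z_M=(M/(2\ell))^{1/a}$. The estimator has three steps:

1. Compute $\Theta=\big(\max\{f_{(M-\ell+1)},0\}/z_M\big)^{a/(a-1)}$.
2. For $j=1,\dots,7$, let $\Theta_j$ be the unique number of the form $2^i|f_{(j)}|$, $i\in\mathbb Z$, in $[\Theta/\sqrt2,\sqrt2\,\Theta)$.
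3. Output the median $\Psi$ of $\Theta_1,\dots,\Theta_7$.

We set $\Psi=0$ if $M$ is below a constant depending on $a$, if $\Theta=0$, or if $f_{(7)}\ge0$.

**Proposition 3.** *Let $1<a<2$. There are $C,\eta_0>0$, depending only on $a$, such that this density and estimator satisfy*

$$J^\eta_S(p,\Psi)\le C\,(M^{-2/a}+\eta^2)\qquad\text{for all }S,M\ge1\text{ and }0\le\eta\le\eta_0. \tag{5}$$

For example, $a=4/3$ gives the rate $M^{-3/2}$. It suffices to know $O(\log M)$ significant digits of each average, whatever the size of the network. The exponent cannot be improved.

**Proposition 4.** *Let $p$ be a nondegenerate law with tail exponent $a\in(1,2)$, and let $\delta>0$. There is $M_0=M_0(p,a,\delta)$ such that*

$$R^\eta(p,M)\ge M^{-2/a-\delta}\qquad\text{for all }M\ge M_0\text{ and }\eta>0. \tag{6}$$

*If $p$ is a bounded density, (6) also holds for $\eta=0$.*

No regular variation of the tail is assumed, so the normalized averages need not converge in law. The proof selects network sizes at which they are nevertheless smooth.

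## V. DISCUSSION FOR HEAVIER TAILS

### A. Tail exponent below one

For $a<1$ the possible values can be spread so far apart that the sums lie close to a lattice at every large $S$. The spacing of the lattice is then found by an approximate greatest common divisor. This adapts the divisibility idea of [2] to densities.

Fix $\beta\in(1,\gamma)$. Let $q_0=1$ and $q_k=2^{-\beta^k}$ for $k\ge1$. Draw a label $K\in\{0,1,\dots\}$ and an independent uniform $U$ on $(0,1)$, with

$$\mathbb P(K\ge k)=q_k,\qquad A_k=q_k^{-1/a},\qquad y=A_K+U. \tag{7}$$

**Proposition 5.** *For $0<a<1$, the density (7) is in $\mathcal P_a$ and has $R(p,M)\le Ce^{-cM}$ for all $M$.*

The converse compares $S$ sensors with $2S$ sensors. The second average is the midpoint of two independent copies of the first, and Roth's theorem on three-term progressions forces the two laws to overlap.

**Proposition 6.** *For every $a>0$ there is $c>0$ such that $R(p,M)\ge c^M/10$ for all $p\in\mathcal P_a$ and all $M$.*

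### B. No restriction on the tails

By Prop. 6, a bounded density whose error vanishes at fixed $M$ has no finite moment of positive order. Such densities exist. For an integer $k_0\ge4$, use integer labels $K\ge k_0$ with

$$\mathbb P(K\ge k)=k_0/k,\qquad A_k=2^{k^2},\qquad y=A_K+U. \tag{8}$$

Given one average $f$, let $\hat k$ be the least $k\ge k_0$ with $f\le2A_k$, and put $\Psi=f/A_{\hat k}$. The sensor with the largest label plays the part of the leader in [3], [4], although no election is run.

**Proposition 7.** *There is an absolute constant $C$ such that this scheme has $J^\eta_S\le C/(k_0S)+2\eta^2$ for all $S\ge1$ and $0\le\eta\le1/2$.*

## VI. CONCLUSIONS

For bounded densities, the best large-network error of average consensus is $2/(M+2)$ under finite variance, $M^{-2/a+o(1)}$ for tail exponent $1<a<2$, and $e^{-\Theta(M)}$ for $0<a<1$. In the last two regimes averaging beats every estimator based on the $M$ maxima, once $M$ is large.

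Two questions remain. For $a=1$ we have only the lower bound $e^{-CM}$ and, for each $\delta>0$, a density attaining $O(M^{-2+\delta})$. Also, like [1], we count real numbers rather than bits. Heavy tails need a wide exponent range, an extremely wide one in (8), so we make no claim about error per transmitted bit.

## APPENDIX

We write TV for total variation. The first lemma lets us treat exact and perturbed averages together.

**Lemma 8.** *Let $F_n$ be real random variables such that $(F_n-\alpha_n)/\sigma_n$ converges in law to an atomless $X$, where $\sigma_n>0$. For every $\eta>0$ there are $\eta$-perturbations of $F_n$ for which this convergence holds in TV.*

*Proof.* Put $G_n=(F_n-\alpha_n)/\sigma_n$. The quantile coupling gives copies $X_n$ of $X$ with $G_n-X_n\to0$ in probability. Replace $F_n$ by $\alpha_n+\sigma_nX_n$ whenever this is allowed, that is, when $|X_n-G_n|\le\eta|G_n+\alpha_n/\sigma_n|$. This event has probability tending to one, because $\sup_x\mathbb P(|X-x|\le\varepsilon)\to0$ as $\varepsilon\to0$. $\square$

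We apply the lemma independently in each coordinate.

### Proof of Prop. 2

Let $p$ have mean $\mu$ and variance $\sigma^2$. For $\tau>0$ and $S=\lfloor n\tau\rfloor$, the variable $\sqrt n(f_m-\mu)/\sigma$ converges in law to $\mathcal N(0,1/\tau)$. If $p$ has a density, the convergence is in TV: by Prokhorov's theorem [14], the central limit theorem holds in TV for densities with finite variance. If $\eta>0$, we obtain convergence in TV from Lemma 8.

Suppose $\limsup_S J_S^\eta(p,\Psi)=r$. Fix $L>0$ and put

$$\Psi_n(\mathbf x)=\min\{L,\;n\Psi(\mu\mathbf 1+\sigma\mathbf x/\sqrt n)\}.$$

For $\tau>1/L$ and large $n$, the truncation does not increase the loss. It also makes the loss bounded. So, for $\mathbf X\sim\mathcal N(0,I_M/\tau)$,

$$\limsup_n\mathbb E(\tau\Psi_n(\mathbf X)-1)^2\le r.$$

For $\tau\le1/L$ this loss is at most $1$, and it is always at most $(1+\tau L)^2$.

Give $\tau$ a Gamma prior $\pi$ of shape $\alpha$. The posterior is Gamma of shape $\alpha+M/2$. Under it,

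$$\min_d\mathbb E(\tau d-1)^2=1-\frac{(\mathbb E\tau)^2}{\mathbb E\tau^2}=\frac1{\alpha+M/2+1}.$$

The reverse Fatou lemma gives $2/(M+2+2\alpha)\le r+\pi((0,1/L])$. Let $L\to\infty$ and then $\alpha\to0$.

For the exponential observations of Sec. II-B, the posterior shape is $\alpha+M$, and the same argument gives $1/(M+1)$. $\square$

### Proof of Prop. 3

We may assume that $M$ is large, since $\Psi=0$ has error $1$.

*Step 1: large sums come from one summand.* Let $T_n=y_1+\dots+y_n$, $T=T_S$ and $b=S^{1/a}$. First,

$$\mathbb P\big(\max_{n\le S}|T_n|>zb\big)\le Cz^{-a}\qquad(z>0). \tag{9}$$

It suffices to consider large $z$. Truncate the summands at $x=zb$. Some summand changes with probability at most $Cz^{-a}$. The truncated means sum to at most $Cxz^{-a}\le x/2$ in modulus, and the variances sum to at most $Cx^2z^{-a}$. Kolmogorov's inequality gives (9).

Next,

$$\mathbb P\big(|T|>zb,\ \min_i|T-y_i|>vb\big)\le C(zv)^{-a}\qquad(0<v\le z). \tag{10}$$

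The part of this event where some $|y_i|>zb/4$ has probability at most $Cz^{-a}v^{-a}$, by independence and (9). For the rest we use the stopping argument of Hoffmann-Jørgensen. The first partial sum exceeding $zb/4$ in modulus is at most $zb/2$ in modulus, so the remaining sum exceeds $zb/2$ in modulus. By (9) this has probability at most $Cz^{-2a}$.

Finally, as $z\to\infty$, uniformly in $S$,

$$\mathbb P(T>zb)=(\tfrac12+o(1))z^{-a},\qquad\mathbb P(T<-zb)\ge cz^{-a}. \tag{11}$$

To see this, take $v=\sqrt z$. By (10), $\mathbb P(T>zb)\le S\,\mathbb P(y>(z-v)b)+C(zv)^{-a}$. For the lower bound, apply Bonferroni's inequality to the events $\{y_i>(z+v)b,\ |T-y_i|\le vb\}$. It gives

$$\mathbb P(T>zb)\ge S\,\mathbb P(y>(z+v)b)(1-Cv^{-a})-Cz^{-2a}.$$

The left tail is treated in the same way.

*Step 2: the coarse estimate.* Put $g_m=Sf_m/b$, so that

$$S\Theta=(\max\{g_{(M-\ell+1)},0\}/z_M)^{a/(a-1)}.$$

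For fixed $\lambda>0$, the number of $m$ with $g_m>\lambda z_M$ is binomial with mean $(1+o(1))\lambda^{-a}\ell$, by (11). For every $\lambda>0$, (9) gives

$$\mathbb P(g_{(M-\ell+1)}>\lambda z_M)\le\binom M\ell(C\lambda^{-a}\ell/M)^\ell\le(eC\lambda^{-a})^\ell.$$

Apply Chernoff's bound to the first fact and integrate the second. For a suitable constant $C_1$,

$$\mathbb P(|S\Theta-1|>0.1)+\mathbb E[(S\Theta)^2;\,S\Theta>C_1]\le Ce^{-c\sqrt M}. \tag{12}$$

*Step 3: the refinement.* Let $1\le x\le c_0M^{1/a}$ with $c_0$ small. Put $z=M^{1/a}x^{-1/4}$ and $v=x^{3/4}$, so that $v/z=xM^{-1/a}\le c_0$.

The number of $m$ with $g_m<-z$ is binomial with mean at least $cx^{a/4}$. It is below seven with probability at most $Cx^{-2a}$. Call a coordinate bad if the event in (10) occurs for it. The expected number of bad coordinates is at most $Cx^{-a/2}$. By independence, four or more are bad with probability at most $Cx^{-2a}$.

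Outside these events, at least four of the seven smallest sums are below $-zb$ and within $vb$ of a summand. That summand is within a constant of $-2^i$ for some $i$. For these indices $j$, therefore,

$$|f_{(j)}|=2^iS^{-1}\big(1+O(xM^{-1/a})\big).$$

The maps $t\mapsto t\pm\eta|t|$ are increasing. Hence a perturbation multiplies each order statistic by a factor in $[1-\eta,1+\eta]$, and multiplies $\Theta$ by $1+O(\eta)$. If $c_0,\eta_0$ are small and $|S\Theta-1|\le0.1$, the estimator selects the correct power of two for these four indices. They control the median of seven, so

$$\mathbb P\big(|S\Psi-1|>C(xM^{-1/a}+\eta)\big)\le Cx^{-2a}\qquad(1\le x\le c_0M^{1/a}).$$

Since $2a>2$, integration over this range contributes $C(M^{-2/a}+\eta^2)$ to the MSE. The remaining event has probability at most $CM^{-2}$. On it the loss is at most $1+C(S\Theta)^2$, so by (12) it contributes at most $CM^{-2}$. $\square$

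### Proof of Prop. 4

In this proof $y$ denotes a centered draw and $f_m$ the centered average. This changes only the constants $\alpha_n$ when we use Lemma 8. Put $\theta=1/a\in(\gamma,1)$ and $\kappa=2-2\theta>0$.

Realize $|y|$ as a nonincreasing function of a uniform variable $U$, enlarging the probability space if needed. For $u\ge1$ let

$$B_u=\{U\ge1/u\},\qquad W(u)=\mathbb E[y^2;B_u].$$

The function $W$ is continuous and nondecreasing. By (3), $|y|\le CU^{-1/a}$, so $W(u)\le Cu^\gamma$.

Since $\mathbb E[y;B_u]\to0$, there is $u_0$ with the following property. For $u\ge u_0$ and an independent copy $(y',B_u')$,

$$\mathbb E[(y-y')^2;B_u\cap B_u']=2(1-1/u)W(u)-2\,\mathbb E[y;B_u]^2\ge W(u)>0. \tag{13}$$

Considering the event $1/(2u)\le U<1/u$ also shows that

$$\mathbb P(|y|>x)\ge1/u\quad\Longrightarrow\quad x^2\le2uW(2u). \tag{14}$$

We need two lemmas. The first selects network sizes, in the spirit of Pólya peaks [11].

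**Lemma 9.** *For every $\delta>0$ and all large $M$, there are arbitrarily large $s$ such that*

$$W(u)\ge(u/s)^\theta W(s)\quad(u_0\le u\le s),\qquad W(Ms)\le M^{\gamma+\delta}W(s). \tag{15}$$

*Proof.* Let $w(t)=\log W(e^t)$ for $t\ge\log u_0$. For large $d$, let $t(d)$ be the first $t$ with $\theta t-w(t)=d$. Then $t(d)$ increases to infinity, $t(d)\le(d+C)/(\theta-\gamma)$, and $s=e^{t(d)}$ satisfies the first condition in (15). Moreover, for $x>0$,

$$0\le w(t(d+x))-w(t(d))=\theta\big(t(d+x)-t(d)\big)-x. \tag{16}$$

The function $\Delta(x)=\liminf_{d\to\infty}(t(d+x)-t(d))$ is nondecreasing and superadditive. It satisfies $x/\theta\le\Delta(x)\le x/(\theta-\gamma)$. By Fekete's lemma, $\Delta(x)/x$ converges to its supremum $B$, and $\theta-1/B\le\gamma$.

Take $x=(1+\delta)(\log M)/B$. For large $M$ we have $1+\log M\le\Delta(x)\le Bx$. Thus there are arbitrarily large $d$ with

$$\log M\le t(d+x)-t(d)\le Bx+1.$$

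For these $d$, (16) gives $\log(W(Ms)/W(s))\le1+\gamma(1+\delta)\log M$. Since $\gamma<1$, this is at most $(\gamma+\delta)\log M$ for large $M$. $\square$

**Lemma 10.** *Let $G\ge1$. Let $X_\tau$ be the Lévy process with $\mathbb Ee^{itX_\tau}=e^{-\tau\psi(t)}$, where*

$$\psi(t)=\int\frac{1+itx-e^{itx}}{x^2}\,\Lambda(dx),\qquad\Lambda(\mathbb R)\le G,\qquad\int\min\{1,x^{-2}\}\,\Lambda(dx)\le2. \tag{17}$$

*Assume $\operatorname{Re}\psi(t)\ge|t|^\kappa/12$ for $|t|\ge1$. Then the densities $h_\tau$ of $X_\tau/\tau$ satisfy*

$$\|\sqrt{h_{1+\varepsilon}}-\sqrt{h_1}\|_2\le C_2\,\varepsilon\sqrt G\qquad(0<\varepsilon\le1),$$

*where $C_2\ge1$ depends only on $\kappa$.*

Formula (17) is Kolmogorov's representation [15]. The integrand equals $t^2/2$ at $x=0$.

*Proof.* Let $Y$ be the process defined by the restriction of $\Lambda$ to $[-1,1]$. Let $Z$ be an independent compound Poisson process with jump measure $\nu(dx)=x^{-2}\mathbf 1_{|x|>1}\Lambda(dx)$, whose mass is at most $2$. Then $X_\tau/\tau$ has the law of $(Y_\tau+Z_\tau)/\tau$, up to a shift independent of $\tau$. By Cauchy–Schwarz, $\mathbb EZ_\tau^2\le10G$ for $\tau\le2$.

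The exponent $\psi_Y$ satisfies $|\psi_Y|\le t^2$, $|\psi_Y'|\le2|t|$ and $|\psi_Y^{(j)}|\le2$ for $j\ge2$. Also $\operatorname{Re}\psi_Y\ge|t|^\kappa/12-4$. Let $g(\tau,x)$ be the density of $Y_\tau$. By Fourier inversion and integration by parts, $g$ is smooth. For $\tau\in[1/2,3]$, it and its partial derivatives of order at most two are bounded by $C(1+|x|)^{-4}$.

We use a local form of Glaeser's inequality [12]. If $0\le\phi\le H$ and $|\phi''|\le H$ on $[-1/2,1/2]$, then $\phi'(0)^2\le9H\phi(0)$. This follows from Taylor's formula with step $\pm\frac12\sqrt{\phi(0)/H}$, and is immediate if $\phi(0)=0$. Hence

$$(\partial_\tau g)^2+(\partial_xg)^2\le C(1+|x|)^{-4}g\qquad(1\le\tau\le2). \tag{18}$$

Suppose we also observe the number of jumps of $Z$ up to time $\tau$, and their sum $\zeta$. The number of jumps has Fisher information at most $2$ about $\tau$. Given that number, the law of $\zeta$ does not depend on $\tau$. Given both, $(Y_\tau+\zeta)/\tau$ has density $\tau g(\tau,\tau z-\zeta)$ at $z$. With $x=\tau z-\zeta$, the $\tau$-derivative of this density is

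$$g+\tau\,\partial_\tau g+(x+\zeta)\,\partial_xg.$$

By (18), the conditional Fisher information is at most $C(1+\zeta^2)$. The total information $I(\tau)$ is therefore at most $CG$.

The $L^2$ distance between the square roots of the joint densities is at most $\frac12\int_1^{1+\varepsilon}\sqrt{I(\tau)}\,d\tau$. Discarding the extra observations cannot increase it. $\square$

We now prove the proposition. Fix a large $M$, put $G=M^{\gamma+\delta}$, and let $s\to\infty$ through values satisfying (15).

*Step 1: truncation.* Put $\rho=\sqrt{sW(s)}$ and $\mu_s=\mathbb E[y\mid B_{Ms}]$, so that $\mu_s\to0$. Let $\xi$ have the law of $(y-\mu_s)/\rho$ given $B_{Ms}$, and let $\varphi_s$ be its characteristic function. Then

$$\mathbb E\xi=0,\qquad s\,\mathbb E\xi^2\le G+o(1),\qquad s\,\mathbb E\min\{\xi^2,1\}\le2+o(1). \tag{19}$$

The last bound follows by treating $B_s$ and its complement separately.

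*Step 2: Fourier decay.* Choose $x_0>0$ with $\mathbb P(|y|>x_0)\le1/u_0$. For $1\le|t|\le\rho/x_0$, put

$$x=\rho/|t|,\qquad u=\min\{s/2,\ 1/\mathbb P(|y|>x)\}.$$

Then $u\ge u_0$, and $|y|\le x$ on $B_u$. Also $u/s\ge1/(2t^2)$. This is clear if $u=s/2$, and otherwise (14) gives $x^2\le2uW(s)$.

Use $1-\cos z\ge z^2/3$ for $|z|\le2$, followed by (13) and (15). We obtain

$$s\big(1-|\varphi_s(t)|^2\big)\ge\frac{st^2}{3\rho^2}W(u)\ge\frac{t^2}{3}(2t^2)^{-\theta}\ge\frac{|t|^\kappa}6. \tag{20}$$

*Step 3: the limit.* Along a subsequence, the measures $sx^2\,\mathbb P(\xi\in dx)$ converge vaguely to a measure $\Lambda$. Both integrands in (17) are continuous and vanish at infinity. So $s(1-\varphi_s)\to\psi$ pointwise, and (19) and (20) give the hypotheses of Lemma 10.

For $\tau\in[1,2]$ let $S=\lfloor\tau s\rfloor$. Let $E$ be the event that $B_{Ms}$ occurs for all $MS$ draws, so that $\mathbb P(E)\to e^{-\tau}$. Given $E$, the coordinates are independent, and

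$$s(f_m-\mu_s)/\rho\ \longrightarrow\ X_\tau/\tau\quad\text{in law}. \tag{21}$$

If $\eta>0$, Lemma 8 provides perturbations for which (21) holds in TV.

If $p$ is a bounded density, (21) holds in TV without perturbation. Indeed, on $|t|\le\rho/x_0$, (20) gives an integrable bound for $|\varphi_s|^S$ that does not depend on $s$. On $|t|>\rho/x_0$ we have $|\varphi_s|\le1-c$ for large $s$. This is because the characteristic function of $p$ is bounded away from $1$ in modulus outside $(-1/x_0,1/x_0)$, and conditioning changes it by at most $2/(Ms)$. By Plancherel's theorem,

$$\int_{|t|>\rho/x_0}|\varphi_s|^S\,dt\le C\rho(1-c)^{S-2}\to0,$$

since $\rho\le Cs^{1/a}$. Thus $\varphi_s^S\to e^{-\tau\psi}$ in $L^1$. Fourier inversion and Scheffé's lemma give convergence in TV.

*Step 4: two sizes.* We use Le Cam's two-point method [13]. Put $\varepsilon=1/(2C_2\sqrt{MG})$, $S_1=\lfloor s\rfloor$ and $S_2=\lfloor(1+\varepsilon)s\rfloor$. Squared Hellinger distance is subadditive over products, so Lemma 10 shows that $h_1^{\otimes M}$ and $h_{1+\varepsilon}^{\otimes M}$ are within TV distance $1/2$. Consequently, the laws of the observations at sizes $S_1$ and $S_2$ have common mass at least $e^{-2}/2-o(1)$. For every real $d$,

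$$(S_1d-1)^2+(S_2d-1)^2\ge\frac{(S_2-S_1)^2}{S_1^2+S_2^2}, \tag{22}$$

and the right side is at least $\varepsilon^2/5-o(1)$. Hence

$$R^\eta(p,M)\ge c\varepsilon^2\ge c'M^{-2/a-\delta}.$$

Running the argument with $\delta/2$ absorbs the constant. $\square$

### Proof of Prop. 5

The density is at most $1$, and $\mathbb P(y>x)\le(x-1)^{-a}$ for $x>1$. Define

$$\mu_k=A_kq_k,\qquad\omega=(\beta-1)(\gamma-\beta)/\beta>0,\qquad\tau_k=q_k^{\omega/4}.$$

Note that $\mu_{k+1}=\mu_k^\beta$ for $k\ge1$. Write $\|x\|$ for the distance from $x$ to $\mathbb Z$.

We first define an estimator on a block of $2L$ coordinates, where $L$ is a constant chosen below:

1. Let $\hat k$ be the least $k\ge1$ with $\max_mf_m<\mu_k^{\sqrt\beta}$.
2. Put $d_m=f_{2m-1}-f_{2m}$ for $m\le L$. Let $\hat h$ be the largest $h\in(0,2\max_m|d_m|]$ with $\|d_m/h\|\le\tau_{\hat k}$ for all $m$, or $0$ if there is none.
3. Put $\Psi_0=\min\{1,\hat h/A_{\hat k}\}$.

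We claim that, for suitable $L$ and $\delta>0$ and all large $S$,

$$\mathbb P(|S\Psi_0-1|>S^{-\delta})\le\tfrac1{10},\qquad\mathbb P(S\Psi_0>x)\le Cx^{-\delta}\quad(x\ge1). \tag{23}$$

We take $\delta<1/2$ small in terms of $a$ and $\beta$. Call an event *negligible* if it has probability $O(S^{-\delta})$, with a constant that may depend on $L$.

*Step 1: the largest label.* Put $n_k=Sq_k$. Call $k$ plausible if $n_k\ge S^{-\delta}$ and $n_{k+1}\le S^\delta$, that is, if

$$S^{-1-\delta}\le q_k\le S^{-(1-\delta)/\beta}.$$

For small $\delta$ at most two values are plausible. Each of them has $\tau_k\le S^{-2\delta}$ and $\mu_k\ge S^{(1/a-1)/(2\beta)}$. The largest label $K^*$ in the block is implausible with probability at most $2LS^{-\delta}+e^{-S^\delta}$.

Fix a plausible $k$, and write $n=n_k$, $\tau=\tau_k$ and $h=A_k/S$. Let $N_m$ be the number of labels equal to $k$ in coordinate $m$. It is binomial with mean in $[n/2,n]$. On $\{K^*=k\}$, outside a negligible event,

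$$S^{-\delta}\mu_k\le\max_mf_m\le S^\delta\mu_k.$$

The upper bound is Markov's inequality, since $\mathbb E[y;K\le k]\le C\mu_k$. For the lower bound, use $\max_mf_m\ge\mu_k/n$ if $n\le S^\delta$. Otherwise $N_1\ge n/4$ outside a negligible event. For small $\delta$ these bounds imply $\hat k=k$.

*Step 2: the lattice.* Let $D_m=N_{2m-1}-N_{2m}$. On $\{K^*=k\}$ we have $d_m=h(D_m+e_m)$. Here $A_ke_m$ is the difference of two independent sums of $S$ copies of $(y-A_k\mathbf 1_{K=k})\mathbf 1_{K\le k}$. Therefore

$$\mathbb Ee_m^2\le CSq_{k-1}^{-\gamma}q_k^{\gamma+1}=Cn_{k+1}q_k^\omega\le CS^\delta\tau^4,\qquad\mathbb ED_m^2\le2n.$$

Outside a negligible event, all $|e_m|\le\tau$ and $u:=\max_m|D_m|\le\sqrt{n/\tau}$. Always $u\le S$.

The law of $D_m$ is symmetric and log-concave, and its atoms are at most $C/\sqrt n$. By unimodality, each residue class modulo $v$ has probability at most $1/v+C/\sqrt n$.

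Let $w,v$ be coprime, with $1/(4\tau)\le v\le\min\{S,\sqrt{n/\tau}\}$. The condition $\|wD_m/v\|\le4\tau$ allows at most $8\tau v+1\le12\tau v$ residues, so it has probability at most $C\sqrt\tau$. There are at most $S^2$ pairs $(w\bmod v,\,v)$. The probability that some pair satisfies the condition for all $m$ is thus at most $S^2(C\sqrt\tau)^L$. This is negligible if $L\ge3/\delta$, and we exclude this event too.

Let $g=\gcd(D_1,\dots,D_L)$, with $g=0$ if all $D_m$ vanish. If $g=0$, then $\hat h\le2\tau h$.

Suppose $g\ge1$. Then $h$ is admissible in the definition of $\hat h$. So $\lambda=h/\hat h\le1$, and $\|\lambda D_m\|\le2\tau$ for all $m$. Also $\lambda(u+\tau)\ge1/2$, so the integer nearest to $\lambda u$ is positive. Write this integer as $uw/v$ with $w,v$ coprime, so that $v$ divides $u$. Then $|\lambda-w/v|\le2\tau/u$, whence $\|wD_m/v\|\le4\tau$ for all $m$. By the exclusion above, $v<1/(4\tau)$, which forces $v$ to divide every $D_m$. Since $\lambda\ge(1-2\tau)/v$, we conclude that

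$$1\le\hat h/h\le g/(1-2\tau). \tag{24}$$

*Step 3: the common divisor.* By symmetry and unimodality, $\mathbb P(v\text{ divides }D_m\mid D_m\ne0)\le1/v$. So, given that exactly $j\ge2$ of the $D_m$ are nonzero,

$$\mathbb P(g\ge x)\le\sum_{v\ge x}v^{-j}. \tag{25}$$

If $n\le L^{-2/3}$, some pair of coordinates $(2m-1,2m)$ contains two labels $k$ with probability at most $2Ln^2\le2L^{-1/3}$. When no pair does, $K^*=k$ implies $g=1$.

If $n>L^{-2/3}$, then $\mathbb P(D_m\ne0)\ge c\min\{n,1\}\ge cL^{-2/3}$. So $j\to\infty$ in probability as $L\to\infty$, uniformly in such $n$, and (25) gives $\mathbb P(g\ne1)\to0$.

We can thus fix $L\ge3/\delta$ with $\mathbb P(K^*=k,\,g\ne1)\le1/30$ in both cases. Summing over the plausible $k$ and using (24) proves the first part of (23).

For the second part, let $x\ge1$. If $n\le x$, then $\mathbb P(g\ge x)\le\mathbb P(u\ge x)\le2L/x$. If $n>x$, then $\mathbb P(j\le1)\le2\,\mathbb P(D_1=0)\le C/\sqrt x$, and (25) covers $j\ge2$. Hence $\mathbb P(g\ge x)\le C/\sqrt x$ in both cases. Since $S\Psi_0\le S$, only $x\le S$ matters in (23), and there negligible events have probability $O(x^{-\delta})$. With (24), this completes the proof of (23).

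*Step 4: the median.* Let $\Psi$ be a median of $r=\lfloor M/(2L)\rfloor$ independent block estimates. By (23),

$$\mathbb P(|S\Psi-1|>S^{-\delta})\le(2/5)^{r/2},\qquad\mathbb P(S\Psi>x)\le(4Cx^{-\delta})^{r/2}.$$

Choose $x_1\ge2$ with $4Cx_1^{-\delta}\le2/5$. Use the first bound where $S\Psi\le x_1$, and integrate the second beyond $x_1$. For $r\ge6/\delta$ this gives $\limsup_SJ_S\le C(2/5)^{r/2}$. For smaller $r$, take $\Psi=0$. $\square$

### Proof of Prop. 6

We use the following fact from additive combinatorics.

> For every $K'\ge1$ there is $c'>0$ with this property. If a finite set $A\subset\mathbb Z$ has at least $|A|^3/K'$ solutions of $x_1+x_2=x_3+x_4$, then it has at least $c'|A|^2$ solutions of $x_1+x_2=2x_3$, trivial ones included.

It combines two results. The Balog–Szemerédi–Gowers theorem [16] gives a subset $A'$ with $|A'|\ge c|A|$ and $|A'+A'|\le C|A'|$. The counting form of Roth's theorem for sets of small doubling [17] (see also [18]) gives $c|A'|^2$ three-term progressions in such a set. All these constants depend only on $K'$.

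Let $Q(S)=\|p^{*S}\|_\infty$. With probability at least $1/2$, all $S$ summands are $O(S^{1/a})$. So $Q(S)\ge c_pS^{-1-1/a}$ for some $c_p>0$. With $K=4^{2+1/a}$, it follows that $Q(4S)\ge Q(S)/K$ for infinitely many $S\ge2$.

Fix such an $S$. Let $g$ be the density of the average of $S$ values, with the axis rescaled so that $\|g\|_\infty=1$. It is continuous and vanishes at infinity. On the same axis, the average of $2S$ values has density $\bar g(z)=2(g*g)(2z)\le2$. Moreover,

$$\mathcal E(g):=\iiint g(x_1)g(x_2)g(x_3)g(x_1+x_2-x_3)\,dx=\|g*g\|_2^2\ge\|g^{*4}\|_\infty\ge1/K.$$

Choose $\lambda\in[1/(16K),1/(8K)]$ such that $\{g=\lambda\}$ has measure zero, and let $V=\{g>\lambda\}$. This set is bounded and Jordan measurable, and $|V|\le16K$. The part of $\mathcal E(g)$ in which a given factor is at most $\lambda$ contributes at most $\lambda$. Hence

$$|V|^3\ge\mathcal E(\mathbf 1_V)\ge1/K-4\lambda\ge1/(2K).$$

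Apply the fact above to $\{j\in\mathbb Z:jh\in V\}$, with $K'=4K(16K)^3$, and let $h\to0$. Convergence of the Riemann sums gives

$$\iint\mathbf 1_V(x)\,\mathbf 1_V(z)\,\mathbf 1_V(2z-x)\,dx\,dz\ge c'|V|^2.$$

Therefore $\int\min\{g,\bar g\}\ge\frac12\int g\bar g\ge\lambda^3c'|V|^2\ge c$, where $c$ depends only on $a$. The $M$-fold products have common mass at least $c^M$. By (22) with $S_2=2S_1$, every estimator has $J_S+J_{2S}\ge c^M/5$. $\square$

### Proof of Prop. 7

Let $K^*$ be the largest label, and $N$ the number of sensors holding it. The event $K^*<\sqrt S$ has probability at most $e^{-k_0\sqrt S/2}$. Since $\Psi\le2$, it contributes at most $4S^2e^{-k_0\sqrt S/2}\le C/(k_0S)$ to the error.

Suppose $K^*=k\ge\sqrt S$. As $k\ge4$,

$$2A_{k-1}<A_k/(2S)\le\tilde f\le\tfrac32(A_k+1)\le2A_k,$$

so $\hat k=k$. Thus $S\Psi=(1+\eta')(N+r)$, where $|\eta'|\le\eta$ and

$$0\le r\le S(A_{k-1}+1)/A_k\le4S\,2^{-k_0-\sqrt S}.$$

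It follows that $(S\Psi-1)^2\le2\eta^2+9N(N-1)+9r^2$, with $r^2\le C/(k_0S)$.

It remains to bound the effect of ties, for $S\ge2$. Put $x_k=k_0/(k+1)$. Then $\mathbb P(K=k)=x_{k-1}-x_k\le2x_k^2/k_0$ and $x_{k-1}\le2x_k$. Consequently,

$$\mathbb E[N(N-1)]=S(S-1)\sum_{k\ge k_0}\mathbb P(K=k)^2(1-x_k)^{S-2}\le\frac{2S^2}{k_0}\int_0^1x^2e^{-(S-2)x/2}\,dx\le\frac C{k_0S}.\qquad\square$$
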